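# The Price of Order Independence in Streaming Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agreement rates of a crowd are running sums, so they take little memory and do not depend on the order of the tasks. We determine how much statistical accuracy this independence costs. For $n$ labellers, in the regime where the optimal vote has a nontrivial error rate, we find the exact asymptotic mean squared error with which their competence can be estimated from $n^c$ bits. Unless all labels fit in memory, this error is a staircase function of $c>1$: it is constant between consecutive integers and drops at each of them. Every step is attained by generalized agreement rates, and none is statistically efficient. Coming within a factor $1+\varepsilon$ of efficiency takes $n^{\Theta(\log^2(1/\varepsilon))}$ bits, whereas $O(n\log n)$ bits give full efficiency to an algorithm that relies on a random order.

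**Keywords:** Crowdsourcing; streaming algorithms; statistical efficiency; memory lower bounds.

## 1 Introduction

To aggregate crowdsourced labels, one must learn how competent each labeller is without seeing the ground truth. Bonald and Combes [1] do so with one running sum per labeller, her agreement rate with the rest of the crowd. Such sums can be collected on separate servers and added up, and their value is the same however the tasks were sorted or delayed. The likelihood, as noted in [1], has no comparably simple sufficient statistic.

How much information do agreement rates lose, and how many running sums would it take to lose none? We answer this question for all algorithms whose output does not depend on the order of the tasks.

The answer is given by an explicit sequence $J_0<J_1<\dots<J_\infty$. Suitably normalized, the smallest mean squared error with unlimited memory is $1/J_\infty$. With $n^c$ bits, where $k+1<c<k+2$, it is $1/J_k$, unless the whole data set can be stored. In particular:

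- Agreement rates become optimal among all order-independent summaries of subquadratic size once they are stratified by the margin of the vote.
- No summary of fixed polynomial size is asymptotically sufficient on long streams, although the model has only $n$ parameters.

The lower bound also covers algorithms that may depend on the order but must be accurate in every order.

Section 2 reviews earlier work. Section 3 presents the model and the algorithm, and Section 4 states the results. Section 5 gives an example and Section 6 concludes. The main proofs are in the appendices.

## 2 Related Work

The model goes back to Dawid and Skene [3], and we draw the labellers at random as in [4]. Order-optimal estimation rates are known for EM with spectral initialization [5] and for triangular estimation [2], which keeps a running sum for each pair of labellers. These results do not determine the leading constant under a memory constraint. Other streaming methods update their estimates sequentially and so depend on the order [6, 7]. Averaged online EM is efficient for i.i.d. data in fixed dimension [7]. Our statement about random order is thus the expected one, and serves as a benchmark.

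Memory lower bounds for i.i.d. streams are known for detecting correlations [8], for tensor PCA and non-Gaussian component analysis [9, 10], and for planted structures [11]. They concern the order of magnitude of the sample size. In our problem, i.i.d. order carries no penalty above $O(n\log n)$ bits. Order-independent streaming was studied in [12], and the effect of the order on quantile estimation and PCA in [13, 14]. We know of no earlier determination of the optimal statistical efficiency of such algorithms as a function of their memory.

Several of our ingredients are borrowed. The principle that many nearly orthogonal alternatives cannot all be tested from a short message is that of Dagan and Shamir [8]. Splitting information between independent coordinates is the direct-sum argument of [15]. Near-orthogonality from vanishing Hermite coefficients appears in [16], and a staircase indexed by polynomial degree was found for random feature regression in [17]. The new step is a reordering of the stream. It moves all the information carried by high-degree statistics into a small fraction of the tasks, which a small memory cannot tell from pure noise.

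## 3 Model and Algorithm

### 3.1 Model

There are $n$ labellers and $t$ tasks. Each task has a uniform ground truth $G\in\{\pm1\}$. Given $G$, the labels $X_1,\dots,X_n$ are independent, and $X_i$ equals $G$, $-G$ or $0$ with probabilities $\alpha(1-p_i)$, $\alpha p_i$ and $1-\alpha$. The answer probability $\alpha\in(0,1]$ is fixed. We estimate the reliabilities $\theta_i=1-2p_i$. Given $\theta$, the label vectors $X(1),\dots,X(t)$ are i.i.d., with law denoted by $P_\theta$.

**Assumption 1.** *We have $\theta_i=\xi_i/\sqrt{\alpha n}$, where the $\xi_i$ are i.i.d. with a fixed density supported in $[-K,K]$, mean $\mu>0$ and variance $\sigma^2$.*

At this scale, the error rate of the optimal vote tends to a limit in $(0,\frac12)$. The condition $\sum_i\theta_i>2$ of [1] holds with probability tending to one. We write $\zeta_i=(\xi_i-\mu)/\sigma$.

### 3.2 Streaming algorithms

An algorithm with memory $s$ reads the tasks once and keeps a state in $\{0,1\}^s$. Its updates are arbitrary functions of the state, the current task, the time and an independent random seed $\omega$. Its output $\hat\theta$ is an arbitrary function of the final state and the seed. It may know $n$, $t$, $\alpha$ and the law of $\xi_1$.

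Let $\hat\theta^{\varpi}$ be the output when the tasks are presented in the order $\varpi$. The *risk* and the *worst-order risk* are

$$
\mathcal R=\frac{\alpha t}{n}\sum_{i=1}^n\mathbb E(\hat\theta_i-\theta_i)^2,\qquad
\overline{\mathcal R}=\frac{\alpha t}{n}\sum_{i=1}^n\mathbb E\Big[\max_\varpi\mathbb E_\omega(\hat\theta^{\varpi}_i-\theta_i)^2\Big].
$$

In $\overline{\mathcal R}$, each labeller is assessed in the order that is worst for her estimate.

An algorithm is *order-independent* if the law of its output, given the tasks, does not depend on their order. In that case $\overline{\mathcal R}=\mathcal R$. Any function of running sums is order-independent, and this includes the estimators of [1] and [2].

### 3.3 Information levels

For large $n$, the two sums $\sum_jX_j/\sqrt{\alpha n}$ and $\sum_j\zeta_jX_j/\sqrt{\alpha n}$ behave like

$$
U=\mu G+N,\qquad Z=\sigma G+N',
$$

where $N,N'$ are standard normal and $G,N,N'$ are independent. The first sum is the margin of the vote, which is observed. The second depends on the unknown crowd.

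Let $\mathcal F_\infty$ be the space of functions $f$ with $\mathbb Ef(U,Z)^2<\infty$. Let $\mathcal F_k$ be the subspace of those of the form $\sum_{m=0}^kf_m(u)z^m$. For $0\le k\le\infty$, define

$$
J_k=\sup_{f\in\mathcal F_k\setminus\{0\}}\frac{(\mathbb E[Gf(U,Z)])^2}{\mathbb Ef(U,Z)^2}
=1-\inf_{f\in\mathcal F_k}\mathbb E\big(G-f(U,Z)\big)^2 .
$$

Conditional expectation gives

$$
J_0=\mathbb E\tanh^2(\mu U),\qquad J_\infty=\mathbb E\tanh^2(\mu U+\sigma Z).
$$

Linear regression on $Z$ given $U$ gives $J_1=1-\mathbb E[(\sigma^2+\cosh^2(\mu U))^{-1}]$.

**Proposition 1.** *The sequence $(J_k)$ is strictly increasing, and as $k\to\infty$,*

$$
J_\infty-J_k=\exp\Big(-(1+o(1))\frac{\pi\sqrt k}{\sigma}\Big).
$$

### 3.4 Stratified agreement algorithm

The algorithm measures the agreement of each labeller with a soft vote of the others. Its parameters are a function $f$ and an integer $B$. The labellers are split into $B$ blocks, and each block into two halves of size $n/(2B)+O(1)$.

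**Pilot.** Choose $t_0=\lceil t/\log n\rceil$ tasks uniformly at random. Let $\tilde\xi_j$ be the average over these tasks of

$$
\frac1{\alpha\mu}X_j\sum_{l\ne j}X_l .
$$

This is a centered and rescaled agreement rate. We write $\langle\cdot\rangle$ for the average over the remaining tasks.

**Soft vote.** For each block $I$, let

$$
U_I=\frac1{\sqrt{\alpha n}}\sum_{j\notin I}X_j,\qquad
Z_I=\frac1{\sqrt{\alpha n}}\sum_{j\notin I}\frac{\tilde\xi_j-\mu}{\sigma}X_j,\qquad
F_I=f(U_I,Z_I).
$$

**Estimator.** Let $V_I,V_I'$ be the sums of $X_j/\sqrt{\alpha n}$ over the two halves of $I$. We estimate the reliability of the soft vote by the triangle formula of [2], and set

$$
\hat\kappa_I=\left(\frac{\langle F_IV_I\rangle\langle F_IV_I'\rangle}{\langle V_IV_I'\rangle}\right)^{1/2},\qquad
\hat\theta_i=\frac{\langle X_iF_I\rangle}{\alpha\hat\kappa_I}\quad(i\in I).
$$

The three averages in $\hat\kappa_I$ are clipped to $[B^{-3},1]$, and $\hat\theta_i$ is clipped to $[-K/\sqrt{\alpha n},K/\sqrt{\alpha n}]$.

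## 4 Performance guarantees

### 4.1 Accuracy of the estimation

**Theorem 1.** *Let $t=\lceil n^b\rceil$ with $b>1$. Let $f$ be almost everywhere continuous and of polynomial growth, with $\mathbb E[Gf(U,Z)]>0$. The estimator of Section 3.4 satisfies*

$$
\limsup_{B\to\infty}\,\limsup_{n\to\infty}\,\mathcal R\le\frac{\mathbb Ef(U,Z)^2}{(\mathbb E[Gf(U,Z)])^2}.
$$

*The same holds if the pilot consists of the first $t_0$ tasks.*

### 4.2 Complexity

With a random pilot the estimator is order-independent, but $\tilde\xi$ is only known at the end of the stream. Suppose that $f(u,z)=\sum_{m\le k}f_m(u)z^m$, where the $f_m$ are constant on each interval of a finite partition of $\mathbb R$. Expanding $Z_I^m$ shows that it suffices to keep the running sums of

$$
X_iX_{j_1}\cdots X_{j_m}\mathbf 1\{U_I\in E\},\qquad i\in I,\quad j_1,\dots,j_m\notin I,\quad m\le k,
$$

for each block $I$ and each interval $E$ of the partition. The pilot and the averages $\langle V_IV_I'\rangle$ need $n+B$ more sums. The total memory is $O(n^{k+1}\log n)$ bits.

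If the pilot consists of the first tasks, order independence is lost, but $F_I$ can be evaluated as each later task arrives. Then $O(n\log n)$ bits suffice for any integer-valued step function $f$ of both variables.

### 4.3 Lower bound

**Theorem 2.** *Assume that $t/n\to\infty$. Every sequence of algorithms satisfies $\liminf\mathcal R\ge1/J_\infty$. If moreover, for some fixed integer $k\ge0$,*

$$
s=o\big(\min(n^{k+2},\,nt)\big),
$$

*then $\liminf\overline{\mathcal R}\ge1/J_k$.*

The condition $s=o(nt)$ cannot be dropped, since $2nt$ bits store all the labels. The orders used in the proof only move an arbitrarily small fixed fraction of the tasks to the front.

### 4.4 Optimal risk

**Theorem 3.** *Let $t=\lceil n^b\rceil$ and $s=\lceil n^c\rceil$, with $b,c>1$. The smallest risk of an order-independent algorithm and the smallest worst-order risk of any algorithm both converge to*

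$$
\begin{cases}
1/J_k&\text{if }c<b+1\text{ and }k+1<c<k+2,\\
1/J_\infty&\text{if }c>b+1.
\end{cases}
$$

*The smallest risk $\mathcal R$ of any algorithm converges to $1/J_\infty$ for all $b,c>1$.*

**Proof.** The lower bounds follow from Theorem 2.

For the upper bounds, note that the law of $(U,Z)$ dominates a multiple of the standard Gaussian law. Hence the coefficients $f_m$ of any $f\in\mathcal F_k$ are locally square integrable. We may therefore approximate $f$ in mean square by first restricting $u$ to a bounded interval and then replacing each $f_m$ by a step function. Likewise, step functions with rational values are dense in $\mathcal F_\infty$, and they can be rescaled to take integer values. Theorem 1 and Section 4.2 give the result. When $c>b+1$, we store all labels and use a random pilot. $\square$

Combining Theorem 3 with Proposition 1 gives the memory needed to be nearly efficient.

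**Corollary 1.** *Let $c(\varepsilon)$ be the infimum of those $c>1$ such that, for every $b>1$, order-independent algorithms with $\lceil n^c\rceil$ bits attain a limiting risk of at most $(1+\varepsilon)/J_\infty$. Then $c(\varepsilon)=1+\min\{k:(1+\varepsilon)J_k\ge J_\infty\}$, and*

$$
c(\varepsilon)\sim\frac{\sigma^2}{\pi^2}\log^2\frac1\varepsilon\qquad(\varepsilon\to0).
$$

## 5 Numerical Illustration

The table evaluates the limiting constants for $\mu=\sigma=1$, using numerical quadrature where needed. The first and third rows are the bounds of Theorem 1 for $f=u$ and $f=\mu u+\sigma z$. Comparing each labeller with the ground truth would give risk $1$.

| Summary | Running sums | Risk | Value |
|---|---|---|---|
| Plain agreement rates | $O(n)$ | $1+1/\mu^2$ | 2.00 |
| Stratified agreement rates | $O(n)$ | $1/J_0$ | 1.82 |
| Pairwise agreements | $O(n^2)$ | $1+1/(\mu^2+\sigma^2)$ | 1.50 |
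| Stratified pairwise agreements | $O(n^2)$ | $1/J_1$ | 1.37 |
| All labels | – | $1/J_\infty$ | 1.30 |

The gap can be much larger. If $\mu\to0$ with $\sigma$ fixed, as in a crowd made mostly of spammers, then $J_0\to0$ while $J_1\ge\sigma^2/(1+\sigma^2)$. The price of subquadratic memory is then unbounded.

## 6 Conclusion

Among order-independent algorithms, generalized agreement rates make asymptotically optimal use of memory. Each extra factor $n$ of memory buys exactly one more polynomial degree in the approximation of the optimal soft vote.

We have not determined the transitions at integer $c$ and at $c=b+1$. The sparse regime $\alpha=O(1/n)$ also remains open, as does the analogous question for the prediction error.

## A Proof of Proposition 1

In the appendices, $\mathrm{He}_m$ is the monic Hermite polynomial of degree $m$ for the standard normal law, and $\gamma$ is the standard Gaussian law on $\mathbb R^2$. Let

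$$
L=e^{-(\mu^2+\sigma^2)/2}\cosh(\mu u+\sigma z),\qquad g=\tanh(\mu u+\sigma z),\qquad D=gL .
$$

Then $(U,Z)$ has law $L\,d\gamma$ and $g(U,Z)=\mathbb E[G\mid U,Z]$. Hence

$$
J_\infty-J_k=\inf_{f\in\mathcal F_k}\int(g-f)^2L\,d\gamma. \tag{1}
$$

**Monotonicity.** Given $U=u$, the variable $Z$ has law $(1-p)\mathcal N(\sigma,1)+p\mathcal N(-\sigma,1)$, with $p=1/(1+e^{2\mu u})$. Let $q_u$ be the monic orthogonal polynomial of degree $k+1$ for this law. Since $q_u(Z)$ is conditionally centered,

$$
\mathbb E[Gq_u(Z)\mid U=u]=-2p\,\mathbb Eq_u(N-\sigma).
$$

As $u\to\infty$, we have $q_u\to\mathrm{He}_{k+1}(\cdot-\sigma)$, so the last expectation tends to $(-2\sigma)^{k+1}\ne0$. For large $u_0$, the function $q_u(z)\mathbf 1\{u_0\le u\le u_0+1\}$ thus belongs to $\mathcal F_{k+1}$, is orthogonal to $\mathcal F_k$ and is correlated with $G$. Therefore $J_{k+1}>J_k$.

**Upper bound on (1).** Let $p_m(\lambda)=e^{-\lambda}\lambda^m/m!$. We use the classical identities

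$$
\tanh x=\int_0^\infty\frac{\sin(xy)}{\sinh(\pi y/2)}\,dy,\qquad
\mathbb E\Big[e^{\mathrm iaN}\frac{\mathrm{He}_m(N)}{\sqrt{m!}}\Big]=\mathrm i^m\sqrt{p_m(a^2)}\quad(a\ge0). \tag{2}
$$

Fix $\sigma'>\sigma$, and truncate the Hermite expansion of $\tanh(x+\sigma'N)$ at degree $k$. By (2) and Minkowski's inequality, for every $x$ the $L^2$ error is at most

$$
\int_0^\infty\frac{\big(\sum_{m>k}p_m(\sigma'^2y^2)\big)^{1/2}}{\sinh(\pi y/2)}\,dy .
$$

Fix $a<1$. For $\lambda\le a^2k$, the Chernoff bound gives $\sum_{m>k}p_m(\lambda)\le\lambda e^{-\Omega(k)}$. So the range $\sigma'y\le a\sqrt k$ contributes $e^{-\Omega(k)}$ to the integral, and the rest contributes $O(e^{-a\pi\sqrt k/(2\sigma')})$.

The measure $L\,d\gamma$ is at most a constant times the centered Gaussian law with covariance $(\sigma'/\sigma)^2\,\mathrm{Id}$. Hence (1) is $O(e^{-a\pi\sqrt k/\sigma'})$. Now let $a\uparrow1$ and $\sigma'\downarrow\sigma$.

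**Lower bound on (1).** Let $m$ be the odd element of $\{k+1,k+2\}$. By (2), the $m$-th normalized Hermite coefficient of $g(u,\cdot)$ is, up to sign,

$$
c_m(u)=\int_0^\infty\frac{\cos(\mu uy)\sqrt{p_m(\sigma^2y^2)}}{\sinh(\pi y/2)}\,dy .
$$

Let $|u|\le1/k$. The cosine is at least $\frac12$ for $y\le k/\mu$, and the range $y>k/\mu$ contributes $e^{-\Omega(k)}$ in absolute value. For $\sigma y\in[\sqrt m,\sqrt m+1]$, Stirling's formula gives $p_m(\sigma^2y^2)=\Omega(m^{-1/2})$. Thus

$$
c_m(u)=\Omega\big(k^{-1/4}e^{-\pi\sqrt k/(2\sigma)}\big).
$$

Since $L$ is bounded below, (1) is at least a constant times $\int c_m^2\,d\gamma=\Omega(k^{-3/2}e^{-\pi\sqrt k/\sigma})$. $\square$

## B Proof of Theorem 1

We use the Marcinkiewicz–Zygmund inequality: for $p\ge2$, an average of $m$ i.i.d. copies of $Y$ is within $C_p\|Y\|_p/\sqrt m$ of its mean in $L^p$.

**The pilot.** Fix a large $B$. Let $\mathcal E$ be the event that:

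- in every half-block, the averages of $\xi_j$ and $\xi_j^2$ are within $n^{-1/4}$ of their expectations;
- $\max_j|\tilde\xi_j-\xi_j|\le1/\log n$.

Given $\xi$, the mean of $\tilde\xi_j$ is $\xi_j\sum_{l\ne j}\xi_l/(n\mu)$. Its deviation from this mean is $O(\sqrt{n/t_0})=n^{-(b-1)/2+o(1)}$ in every $L^p$. By the inequalities of Hoeffding and Markov, $\mathbb P(\mathcal E^c)$ decays faster than any power of $n$. Since $\hat\theta$ is clipped, $\mathcal E^c$ contributes $o(1)$ to the risk.

We now condition on $\xi$ and on the pilot, within $\mathcal E$. All estimates below are uniform in this conditioning.

**The soft vote.** Let $\beta=1-1/B$. Given $G$, the vector $(U_I,Z_I)$ is a sum of independent terms of size $O(n^{-1/2})$. Its mean tends to $\beta G(\mu,\sigma)$ and its covariance to $\beta\,\mathrm{Id}$. So it converges in law to $\beta G(\mu,\sigma)+\sqrt\beta(N,N')$, with bounded moments of all orders.

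It follows that $\kappa_I:=\mathbb E[GF_I]$ and $\mathbb EF_I^2$ have limits $\kappa^{(B)}$ and $v^{(B)}$. As $B\to\infty$, these tend to $\mathbb E[Gf(U,Z)]$ and $\mathbb Ef(U,Z)^2$. Likewise, $V_I$ and $V_I'$ have bounded moments, and $\mathbb E[GV_I]$ and $\mathbb E[GV_I']$ tend to $\mu/(2B)$.

**The estimator.** By conditional independence given $G$,

$$
\mathbb E[F_IV_I]=\kappa_I\mathbb E[GV_I],\quad
\mathbb E[F_IV_I']=\kappa_I\mathbb E[GV_I'],\quad
\mathbb E[V_IV_I']=\mathbb E[GV_I]\,\mathbb E[GV_I'].
$$

For large $B$ and $n$, these three numbers lie in $[B^{-3},1]$. Since $1/\hat\kappa_I$ is a Lipschitz function of the three clipped averages, we get $\|1/\hat\kappa_I-1/\kappa_I\|_4=O(t^{-1/2})$.

For $i\in I$, we also have $\mathbb E[X_iF_I]=\alpha\theta_i\kappa_I$ and $\mathbb E[X_i^2F_I^2]=\alpha\mathbb EF_I^2$. In particular $\|\langle X_iF_I\rangle\|_4=o(1)$. Before the final clipping, which can only reduce the error,

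$$
\hat\theta_i-\theta_i=\frac{\langle X_iF_I\rangle-\alpha\theta_i\kappa_I}{\alpha\kappa_I}
+\frac{\langle X_iF_I\rangle}{\alpha}\Big(\frac1{\hat\kappa_I}-\frac1{\kappa_I}\Big).
$$

The first term has second moment at most $\mathbb EF_I^2/(\alpha(t-t_0)\kappa_I^2)$. The second is $o(t^{-1/2})$ in $L^2$. Hence $\limsup_n\mathcal R\le v^{(B)}/(\kappa^{(B)})^2$, and we let $B\to\infty$. $\square$

## C Proof of Theorem 2

### C.1 Outline

We perturb the reliability of one labeller by $h/\sqrt{\alpha t}$ and show that $h$ is hard to estimate. There are three steps.

1. **Reordering.** We move a small fraction of the tasks to the front. Their law is close to $P_0$, the law of a crowd of spammers, and carries the high-degree part of the perturbation.
2. **Forgetting.** After these tasks, the memory has nearly the same law as under $P_0$.
3. **Remaining information.** The other tasks carry Fisher information about $h$ not much larger than $J_k$.

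### C.2 Intermediate results

Let $\mathcal H_k$ be the set of finite linear combinations of the products $\mathrm{He}_l(u)\mathrm{He}_m(z)$ with $m>k$.

**Lemma 1.** *We have $\inf_{\Psi\in\mathcal H_k}\int(D-\Psi)^2L^{-1}d\gamma\le J_k$.*

**Proof.** Let $\Psi^*$ be the projection of $D$ on the closure of $\mathcal H_k$ in $L^2(L^{-1}d\gamma)$, and let $f=(D-\Psi^*)/L$. The infimum equals $v=\int f^2L\,d\gamma$.

Since $L$ is bounded below, $f\in L^2(\gamma)$. In that space $f$ is orthogonal to $\mathcal H_k$, so its Hermite expansion shows that $f\in\mathcal F_k$. Moreover $\int f\Psi^*d\gamma=0$, so $\mathbb E[Gf(U,Z)]=\int fD\,d\gamma=v$. If $v>0$, this gives $J_k\ge v^2/v=v$. $\square$

We now transfer $\Psi$ to the labels. For a set $W$ of labellers, define polynomials $H^W_{l,m}(x)$ by

$$
\Gamma_W(a_1,a_2):=\prod_{j\in W}\Big(1+\frac{(a_1+a_2\zeta_j)x_j}{\sqrt{\alpha n}}\Big)
=\sum_{l,m}\frac{a_1^la_2^m}{l!\,m!}H^W_{l,m}(x).
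$$

Fix $\Psi\in\mathcal H_k$. Let $\psi^W_\xi$ be obtained from $\Psi$ by replacing each $\mathrm{He}_l(u)\mathrm{He}_m(z)$ with $H^W_{l,m}$. Also let

$$
L_W=\frac{\Gamma_W(\mu,\sigma)+\Gamma_W(-\mu,-\sigma)}2,\qquad
D_W=\frac{\Gamma_W(\mu,\sigma)-\Gamma_W(-\mu,-\sigma)}2 .
$$

When $W$ is the whole crowd, $L_W=P_\theta/P_0$. For large $n$, and whenever $\max_j|\xi_j|\le K+1$, the inequality of arithmetic and geometric means gives

$$
L_W\ge\prod_j(1-\theta_j^2)^{1/2}\ge\ell:=e^{-(K+1)^2/\alpha}. \tag{3}
$$

We write $-i$ for the set of all labellers except $i$. In the next lemma, $\xi'$ is an independent copy of $\xi$, and $X\sim P_0$ is independent of both. The symbol $\mathbb E_0$ integrates over $X$ only.

**Lemma 2.** *The following hold, with constants that do not depend on $W$, $I$ or $i$.*

*(a) Each moment of $\psi^W_\xi(X)$ is bounded as $n\to\infty$.*

*(b) $\mathbb E[(D_{-i}-\psi^{-i}_\xi)^2/L_{-i}]\to\int(D-\Psi)^2L^{-1}d\gamma$.*

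*(c) For $i\in I$, $\mathbb E(\psi_\xi^{-i}-\psi_\xi^{I^c})^2=O(|I|/n)$.*

*(d) $\mathbb E\big[(\mathbb E_0[\psi^W_\xi\psi^W_{\xi'}])^2\big]=O(n^{-k-1})$.*

**Proof.** The vectors $(X_j,\zeta_jX_j)/\sqrt\alpha$ are i.i.d., bounded and centered, with identity covariance. For each integer $p\ge1$, we thus have $\mathbb E|\Gamma_W|^{2p}\le(1+O(1/n))^n$, uniformly on compact subsets of $\mathbb C^2$. Cauchy's formula gives (a).

Let $U_n$ and $Z_n$ be the sums of $X_j/\sqrt{\alpha n}$ and $\zeta_jX_j/\sqrt{\alpha n}$ over $j\ne i$. Expanding the logarithm and using the law of large numbers,

$$
\Gamma_{-i}(a_1,a_2)=\exp\Big(a_1U_n+a_2Z_n-\frac{a_1^2+a_2^2}2+o_{\mathbb P}(1)\Big),
$$

uniformly on compact sets. The main term is the generating function of the products $\mathrm{He}_l(U_n)\mathrm{He}_m(Z_n)$. By the central limit theorem and Cauchy's formula, $(L_{-i},D_{-i},\psi^{-i}_\xi)$ converges in law to $(L,D,\Psi)$ under $\gamma$. The moment bounds and (3) give uniform integrability, and (b) follows.

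The functions $\chi_S=\prod_{j\in S}(X_j/\sqrt\alpha)$ are orthonormal under $P_0$, and

$$
H^W_{l,m}=l!\,m!\,n^{-(l+m)/2}\sum_{\substack{S\subset W\\|S|=l+m}}\chi_S\sum_{\substack{T\subset S\\|T|=m}}\ \prod_{j\in T}\zeta_j .
$$

So $\psi^W_\xi=\sum_{S\subset W}c_S(\xi)\chi_S$, where $|S|$ is bounded and $c_S=O(n^{-|S|/2})$. There are $O(|I|n^{d-1})$ sets of size $d$ that meet $I$, which proves (c).

Finally, the left side of (d) equals $\sum_{S,S'\subset W}(\mathbb E[c_Sc_{S'}])^2$. The products $\prod_{j\in T}\zeta_j$ are orthonormal, and only sets $T$ with $|T|>k$ occur. Hence $\mathbb E[c_Sc_{S'}]=0$ unless $|S\cap S'|>k$. For given sizes $d,d'$, there are $O(n^{d+d'-k-1})$ such pairs, each contributing $O(n^{-d-d'})$. $\square$

The last lemma says that a message carrying little information cannot detect a shift in a widely spread random direction. We write $\mathsf I$ for mutual information, in nats.

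**Lemma 3.** *Let $Y$ be a standard Gaussian vector, and let $M$ be the output of a channel with input $Y$ and finitely many outputs. Let $\Delta(v)$ be the total variation distance between the laws of the output for inputs $Y$ and $Y+v$. Let $v,v'$ be i.i.d. square integrable random vectors. For every integer $d\ge1$ and every $\rho>0$,*

$$
\mathbb E\Delta(v)\le\big(d\,\mathbb E(v^{\top}v')^2\big)^{1/4}+\frac{\mathbb E\|v\|^2}{\rho^2}+e^{\rho^2/2}\sqrt{\frac{\mathsf I(Y;M)}d}.
$$

**Proof.** Take independent copies $v_1,\dots,v_d$ of $v$. Let $\Pi_j$ be the orthogonal projection on the span of $v_1,\dots,v_{j-1}$, and let $w_j=v_j-\Pi_jv_j$. The matrix $\Sigma=\mathbb Evv^{\top}$ has squared Frobenius norm $\mathbb E(v^{\top}v')^2$. Hence

$$
\mathbb E\|\Pi_jv_j\|^2=\mathbb E\operatorname{tr}(\Pi_j\Sigma)\le\big(d\,\mathbb E(v^{\top}v')^2\big)^{1/2}.
$$

Shifting a standard Gaussian vector by $a$ changes its law by at most $\|a\|$ in total variation, so $\Delta(v_j)\le\Delta(w_j)+\|\Pi_jv_j\|$.

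Now fix $v_1,\dots,v_d$. The $w_j$ are orthogonal, so the variables $Y_j=w_j^{\top}Y$ are independent and $\sum_j\mathsf I(Y_j;M)\le\mathsf I(Y;M)$. The shift by $w_j$ has likelihood ratio $\Lambda_j=\exp(Y_j-\|w_j\|^2/2)$. It changes the probability that $M$ lies in a set $E$ by

$$
\mathbb E\big[\Lambda_j\big(\mathbb P(M\in E\mid Y_j)-\mathbb P(M\in E)\big)\big].
$$

The Cauchy–Schwarz and Pinsker inequalities therefore give

$$
\Delta(w_j)\le e^{\|w_j\|^2/2}\sqrt{\mathsf I(Y_j;M)}.
$$

Use this bound, with $\|w_j\|\le\|v_j\|$, when $\|v_j\|\le\rho$, and use $\Delta(w_j)\le1$ otherwise. Averaging over $j$ and taking expectations gives the result. $\square$

### C.3 Proof

Fix $\varepsilon\in(0,1)$ and $A>0$. By Lemma 1, choose $\Psi\in\mathcal H_k$ with $\int(D-\Psi)^2L^{-1}d\gamma\le J_k+\varepsilon$. Split the labellers into a fixed number $B$ of blocks of size $n/B+O(1)$. Fix a block $I$, write $\psi_\xi=\psi_\xi^{I^c}$, and consider $i\in I$.

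**A local parameter.** Let $h$ be independent of $\xi$, with density $A^{-1}\cos^2(\pi h/(2A))$ on $[-A,A]$. This density has Fisher information $\pi^2/A^2$. Let

$$
\theta^h=\theta+\frac{h}{\sqrt{\alpha t}}\,e_i,
$$

where $e_i$ is the $i$-th basis vector. For a fixed crowd $\vartheta$, let

$$
r_i(\vartheta)=\min\Big(4A^2,\ \alpha t\,\mathbb E_\vartheta\max_\varpi\mathbb E_\omega(\hat\theta_i^\varpi-\vartheta_i)^2\Big).
$$

Passing from $\theta$ to $\theta^h$ shifts $\xi_i$ by at most $A\sqrt{n/t}=o(1)$. Since $\xi_i$ has a density and translation is continuous in $L^1$,

$$
\mathbb Er_i(\theta)=\mathbb Er_i(\theta^h)+o(1), \tag{4}
$$

uniformly in $i$.

From now on the tasks are drawn from $P_{\theta^h}$. Let $\hat h$ be $\sqrt{\alpha t}(\hat\theta_i-\theta_i)$ clipped to $[-A,A]$. For any random order chosen independently of the seed,

$$
\mathbb Er_i(\theta^h)\ge\mathbb E(\hat h-h)^2. \tag{5}
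$$

**Step 1: reordering.** Let $\delta=\varepsilon\ell/2$ and $\lambda=\sqrt{\pi/2}\,/(\delta\sqrt{\alpha t})$. With $\Phi$ the standard normal distribution function, define

$$
Q_h(x)=P_0(x)\Big(1+x_i\big(2\Phi(\lambda h\psi_\xi(x))-1\big)\Big).
$$

This is a probability law, because $\psi_\xi$ does not depend on $x_i$. By (3),

$$
\delta Q_h\le2\delta P_0\le\varepsilon P_{\theta^h}. \tag{6}
$$

Mark each task $x$ as *early*, independently, with probability $\delta Q_h(x)/P_{\theta^h}(x)$. Present the early tasks first, keeping the relative order within both groups.

The number $\tau$ of early tasks is binomial with parameters $t$ and $\delta$, whatever $\xi$ and $h$ are. Given $(\xi,h,\tau)$, all tasks are independent. The early ones have law $Q_h$, and the others have law $(P_{\theta^h}-\delta Q_h)/(1-\delta)$.

**Step 2: forgetting.** Let $M$ be the state after the early tasks. Consider the *modified experiment* in which the early tasks have law $P_0$ and nothing else changes. We compare the two laws of $M$ for fixed $h$, $\tau$ and $\omega$.

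In the modified experiment, represent the early labels of each $j\in I$ as

$$
X_j(r)=b_j(r)\operatorname{sign}Y_j(r),\qquad r\le\tau,
$$

with independent Bernoulli($\alpha$) variables $b_j(r)$ and standard Gaussian vectors $Y_j\in\mathbb R^\tau$. Let $\mathcal D$ denote the early labels of the labellers outside $I$. The $Y_j$ are independent given $\mathcal D$, so

$$
\sum_{i\in I}\mathsf I(Y_i;M\mid\mathcal D)\le s. \tag{7}
$$

Given $\mathcal D$, the channel from $Y_i$ to $M$ does not depend on $\xi$. The original experiment is recovered exactly by adding to $Y_i$ the vector

$$
v_\xi=\big(\lambda h\,\psi_\xi(X(r))\big)_{r\le\tau},
$$

which depends only on $\xi$ and $\mathcal D$.

We have $\lambda^2=O(1/t)$ and $\tau\le t$. Lemma 2(a) gives $\mathbb E\|v_\xi\|^2=O(1)$. Separating the terms with distinct and equal task indices, Lemma 2(d) and (a) give

$$
\mathbb E(v_\xi^{\top}v_{\xi'})^2=O(n^{-k-1}+t^{-1}).
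$$

By the hypothesis on $s$, we can choose integers $d\ge1$ with $s/n=o(d)$ and $d=o(\min(n^{k+1},t))$. Apply Lemma 3 given $\mathcal D$. Then average over $\mathcal D$ and $i\in I$, using Jensen's inequality and (7). On average over $\xi$ and $i\in I$, the total variation distance between the two laws of $M$ is at most

$$
O\Big(\big(d(n^{-k-1}+t^{-1})\big)^{1/4}\Big)+O(\rho^{-2})+e^{\rho^2/2}\sqrt{\frac{s}{|I|\,d}} .
$$

This bound is uniform in $h$, $\tau$ and $\omega$. Letting $n\to\infty$ and then $\rho\to\infty$ shows that the average distance tends to zero.

The output depends on the early tasks only through $M$ and $\tau$, and $(\hat h-h)^2\le4A^2$. Writing $\mathbb E'$ for expectation in the modified experiment, we obtain

$$
\frac1{|I|}\sum_{i\in I}\big|\mathbb E(\hat h-h)^2-\mathbb E'(\hat h-h)^2\big|\to0. \tag{8}
$$

**Step 3: remaining information.** Fix $\xi$. In the modified experiment, $\hat h$ is a function of $t$ i.i.d. observations and of randomness whose law does not depend on $h$. Each observation equals the symbol "early" with probability $\delta$, and equals $x$ with probability $P_{\theta^h}(x)-\delta Q_h(x)$. Their total Fisher information about $h$ is

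$$
\mathcal J=t\sum_x\frac{(\partial_hP_{\theta^h}(x)-\delta\,\partial_hQ_h(x))^2}{P_{\theta^h}(x)-\delta Q_h(x)},
$$

where the sum runs over the support of $P_0$. Direct differentiation gives

$$
\partial_hP_{\theta^h}=\frac{P_0\,x_iD_{-i}}{\sqrt{\alpha t}},\qquad
\delta\,\partial_hQ_h=\frac{P_0\,x_i\tilde\psi}{\sqrt{\alpha t}},\qquad
\tilde\psi:=\psi_\xi\,e^{-\lambda^2h^2\psi_\xi^2/2}.
$$

By (6), the denominator of $\mathcal J$ is at least $(1-\varepsilon)(1-|\theta_i^h|)L_{-i}P_0$. None of $D_{-i}$, $L_{-i}$ and $\tilde\psi$ depends on $x_i$, and $\mathbb E_0X_i^2=\alpha$. Hence

$$
\mathcal J\le\frac{1+o(1)}{1-\varepsilon}\,\mathbb E_0\frac{(D_{-i}-\tilde\psi)^2}{L_{-i}} .
$$

Now $|\tilde\psi-\psi_\xi|\le\lambda^2A^2|\psi_\xi|^3$, which tends to zero in $L^2$ by Lemma 2(a). By Lemma 2(b) and (c), the bound (3) and the triangle inequality,

$$
\limsup_{n\to\infty}\mathbb E\mathcal J\le J^*:=\frac{\big(\sqrt{J_k+\varepsilon}+CB^{-1/2}\big)^2}{1-\varepsilon},
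$$

uniformly in $i$, where $C$ does not depend on $A$ or $B$.

We use the van Trees inequality [18] in the following form. Consider a model on a finite space with positive $C^1$ probabilities, and a $C^1$ prior density on a compact interval that vanishes at both endpoints. Then the Bayes mean squared error of any estimator is at least the inverse of the sum of the mean Fisher information and the Fisher information of the prior. Applying this given $\xi$, and then Jensen's inequality, yields

$$
\mathbb E'(\hat h-h)^2\ge\frac1{\mathbb E\mathcal J+\pi^2/A^2}. \tag{9}
$$

**Conclusion.** We have $\overline{\mathcal R}\ge\frac1n\sum_i\mathbb Er_i(\theta)$. Combining (4), (5), (8) and (9) in each of the $B$ blocks gives

$$
\liminf_{n\to\infty}\overline{\mathcal R}\ge\frac1{J^*+\pi^2/A^2}.
$$

Letting $A,B\to\infty$ and then $\varepsilon\to0$ proves that $\liminf\overline{\mathcal R}\ge1/J_k$.

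For the first assertion of the theorem, keep the tasks in their original order, drop the maximum from $r_i$, and skip Steps 1 and 2. Step 3 then applies without the terms in $Q_h$. By Lemma 2(b) with $\Psi=0$, we get $\limsup\mathbb E\mathcal J\le\int D^2L^{-1}d\gamma=J_\infty$. Hence $\liminf\mathcal R\ge1/J_\infty$, whatever the memory. $\square$
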